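# Leaky Forecasts, Faces of the Simplex, and the Time to Smooth Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foster and Hart showed that a deterministic forecaster can be smoothly calibrated even when his forecasts are leaked. We determine how many periods this takes, as a function of the Lipschitz bound $L$ of the smoothing and up to powers of $\ln L$, when the forecasts lie in a fixed simplex, or product of simplices, of dimension $d\ge2$. Let $\varepsilon_k$ be the distance from the center of this set to its nearest $k$-dimensional face. For every $2\le k\le d$ and every fixed target score strictly between $\varepsilon_k$ and $\varepsilon_{k-1}$, the answer is $L^{k(k+1)}$ if all $L$-Lipschitz smoothing functions are allowed, as in Foster and Hart's definition. It is $L^k$ for local smoothing functions, such as the tent and the Gaussian. The best attainable score thus descends a staircase whose heights are known exactly. The lower bounds hold also for randomized forecasters whose forecasts are leaked. They come from an opponent who moves the places where many outcomes mix along a fractional Brownian path, while leaving almost all of his earlier answers intact.

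## 1 Introduction

How long does it take to become calibrated? Suppose that there are five kinds of weather. Each evening a forecaster announces their probabilities, and an agent who has heard the announcement then chooses the next day's weather. The agent can always choose the kind that was declared least likely, so the forecaster cannot be calibrated in the usual sense. Foster and Hart (2018) showed that he can still be *smoothly* calibrated. If each forecasting error is averaged with the errors made at other forecasts, using $L$-Lipschitz weights, then a deterministic procedure makes the averages small after some number of periods.

The parameter $L$ says how demanding the test is: forecasts that are $1/L$ apart may be judged separately. As $L$ grows the test approaches regular calibration, and the number of periods must tend to infinity. We ask how fast it grows, and how much the forecaster can achieve in less time.

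One might expect the attainable score to improve gradually. In fact, for large $L$ it stays constant over a whole power of $L$ or more, and then drops. With five kinds of weather, the numbers of periods that are necessary and sufficient are as follows, up to logarithmic factors.

| Target score | Tent or Gaussian smoothing | All $L$-Lipschitz smoothings |
|---|---|---|
| between $\sqrt{2/15}\approx0.365$ and $\sqrt{3/10}\approx0.548$ | $L^2$ | $L^6$ |
| between $\sqrt{1/20}\approx0.224$ and $\sqrt{2/15}$ | $L^3$ | $L^{12}$ |
| between $0$ and $\sqrt{1/20}$ | $L^4$ | $L^{20}$ |

The three thresholds are the distances from the center of the simplex to its edges, its triangles, and its tetrahedra. With $m$ outcomes they are $\varepsilon_k=\sqrt{1/(k+1)-1/m}$.

To attain $\varepsilon_k$, the forecaster confines himself to a set of dimension $k$, which has only about $L^k$ distinguishable points. A fixed-point argument shows that on this set he can do as well as if he forecast the center and the agent had to mix $k+1$ outcomes equally.

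The main work is to show that nothing faster is possible. The rule "choose the least likely outcome" divides the simplex into regions, and $k+1$ outcomes get mixed only where $k+1$ regions meet. This junction has codimension $k$. A forecaster finds it quickly, so the agent has to keep it moving. But shifting all the regions would change his answers at forecasts that have already been made, and the old errors would be canceled. We show that he can move the junction while changing the rule only in a thin tube around its track. A forecast is unlikely to be hit by the part of the tube that has yet to be drawn, and there is room for about $L^k$ steps.

The larger exponent $k(k+1)$ is due to a particular feature of Foster and Hart's definition, namely, that a smoothing function may put weight on distant forecasts. In $T$ periods the agent can leave errors in a pattern of width $T^{-1/k}$. An $L$-Lipschitz function can pick out this pattern with total weight about $LT^{1-1/k}$. The agent can also ensure that a typical well-calibrated neighborhood holds only about $T/L^k$ forecasts. The distant errors outweigh these forecasts as long as $T<L^{k(k+1)}$.

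Section 2 states the result. Section 3 constructs the procedures, Section 4 constructs the agent's strategy, and Section 5 derives the lower bounds.

### 1.1 Literature

Regular calibration is impossible for deterministic forecasters (Oakes 1985, Dawid 1985) and possible for randomized ones (Foster and Vohra 1998). Deterministic procedures for continuous tests go back to Kakade and Foster (2004). The model and the score used here are those of Foster and Hart (2018), who prove that a finite number of periods suffices and do not optimize it.

Our procedures combine Blackwell's (1956) approachability with a fixed point, in the manner of Foster and Hart (2021). The new element is the restriction to a set of dimension $k$. The resulting exponent, at most $1/\varepsilon^2$ for local smoothing on a simplex, is reminiscent of the small-support approximations of Lipton, Markakis, and Mehta (2003).

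The closest lower bounds concern fixed points, which leaky procedures locate (Foster and Hart 2018, Section 2.3; see Hazan and Kakade 2012 for computational consequences). Hirsch, Papadimitriou, and Vavasis (1989) hide a fixed point at the end of a thin tube, and we borrow that idea. Hiding a solution at the end of a random walk goes back to Aldous (1983). The query complexity of Brouwer's theorem in dimension $d$ has exponent $d-1$ (Chen and Deng 2008), whereas our exponents for small targets are $d$ and $d(d+1)$. Those bounds also do not identify the intermediate steps, for which the agent must hide junctions that are far from being fixed points. Gao, Roghani, Rubinstein, and Saberi (2024) study such junctions in a fixed Sperner coloring, and prove that finding even three colors together is PPAD-complete.

Recent work on calibration rates deals with other regimes:

- for two outcomes and a fixed Lipschitz bound, see Qiao and Zheng (2024) and Ji and Gu (2026);
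- for regular calibration with two outcomes, where the opponent likewise moves so as to protect earlier errors, see Qiao and Valiant (2021), Dagan et al. (2025), and Noarov (2026);
- for many outcomes and no leaks, see Peng (2025) and Fishelson and Mohri (2026).

We know of no earlier determination of the thresholds $\varepsilon_k$ or of the two sequences of exponents.

## 2 The Time to Calibration: Model and Result

### 2.1 The Leaky Game

There are $n\ge1$ questions. Question $i$ has a set $J_i$ of $m_i\ge2$ outcomes. These sets are disjoint, their union is $J$, and $m:=|J|$. The set of forecasts is
$$C:=\Delta(J_1)\times\dots\times\Delta(J_n)\subset\mathbb R^m,$$
and its dimension is $d:=m-n$. The set of actions $A$ consists of the vertices of $C$.

In period $t$ the C-player announces $c_t\in C$. The A-player sees it and chooses $a_t\in A$. The *error* is $e_t:=a_t-c_t$. Both players remember the past. A strategy of the C-player is called a *procedure*.

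Norms are Euclidean, and $[x]_+:=\max\{x,0\}$. The set $C$ is fixed throughout. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $C$, and those in $O_\eta(\cdot)$ may depend also on $\eta$.

### 2.2 Smoothing Functions

An *$L$-Lipschitz smoothing function* is a map $\Lambda:C\times C\to[0,1]$ such that, for every $c$, we have $\Lambda(c,c)=1$ and $\Lambda(\cdot,c)$ is $L$-Lipschitz. Its score after $T$ periods is
$$K_T^\Lambda:=\frac1T\sum_{t=1}^T\|\bar e_t\|,\qquad\text{where}\quad \bar e_t:=\frac1{W_t}\sum_{s=1}^T\Lambda(c_s,c_t)\,e_s,\quad W_t:=\sum_{s=1}^T\Lambda(c_s,c_t).$$

We call $\Lambda$ *$L$-local* if, in addition,
$$\Lambda(c',c)\le2\exp(-L\|c'-c\|)\qquad\text{for all }c,c'.$$
Both examples in Foster and Hart (2018) are $L$-local: the tent $[1-L\|c'-c\|]_+$ and the Gaussian $\exp(-L^2\|c'-c\|^2/2)$.

Let $T^{\rm all}(\varepsilon,L)$ be the least $T_0$ for which some deterministic procedure guarantees $K_T^\Lambda\le\varepsilon$ for all $T\ge T_0$, all sequences of actions, and all $L$-Lipschitz $\Lambda$. Theorem 1 of Foster and Hart (2018) shows that it is finite. Define $T^{\rm loc}(\varepsilon,L)$ in the same way, using only $L$-local $\Lambda$.

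### 2.3 Faces

We identify a face of $C$ with its support, a set $B\subseteq J$ such that every $B_i:=B\cap J_i$ is nonempty. Its dimension is $|B|-n$. Its center $u_B$ is uniform on each $B_i$, and $u:=u_J$ is the center of $C$. Every vertex $a$ of the face satisfies
$$(u_B-u)\cdot a=\|u_B-u\|^2=\sum_{i=1}^n\Big(\frac1{|B_i|}-\frac1{m_i}\Big).\tag{1}$$
Put
$$\varepsilon_k:=\min\{\|u_B-u\|:\ B\text{ has dimension }k\}.$$
By (1), $\varepsilon_0>\varepsilon_1>\dots>\varepsilon_d=0$. For a single question, $\varepsilon_k=\sqrt{1/(k+1)-1/m}$. For $n$ binary questions, $\varepsilon_k=\sqrt{(n-k)/2}$.

### 2.4 Result

**Theorem 1.** *Let $2\le k\le d$ and $\varepsilon_k<\varepsilon<\varepsilon_{k-1}$. There is a constant $\gamma$ such that, for all large enough $L$,*
$$\frac{L^{k(k+1)}}{(\ln L)^\gamma}\le T^{\rm all}(\varepsilon,L)\le\gamma L^{k(k+1)}(\ln L)^2
\qquad\text{and}\qquad
\frac{L^k}{(\ln L)^\gamma}\le T^{\rm loc}(\varepsilon,L)\le\gamma L^k.$$

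For a single question, the index is $k=\lfloor1/(\varepsilon^2+1/m)\rfloor$.

The upper bounds are Theorem 3 in Section 3. The lower bounds follow from Theorem 10 in Section 5, which also allows the C-player to randomize and to know the horizon.

Together, these two theorems give the limit of the best attainable score at the horizon $T=\lfloor L^\rho\rfloor$, as $L\to\infty$:

- for local smoothing, it is $\varepsilon_k$ when $k<\rho<k+1$ and $1\le k<d$;
- for all smoothing functions, it is $\varepsilon_k$ when $k(k+1)<\rho<(k+1)(k+2)$ and $2\le k<d$.

### 2.5 The Influence of One Period

Both halves of the proof use a covering argument from kernel regression (cf. Devroye and Wagner 1980, and Lemma 11 of Foster and Hart 2018).

**Lemma 2.** *Let $\Lambda$ be an $L$-Lipschitz smoothing function.*

*(a) If $Q$ has diameter at most $1/(2L)$, then $\sum_{t:\,c_t\in Q}1/W_t\le2$.*

*(b) For every $x\in C$, $\ \sum_t\exp(-L\|x-c_t\|/2)/W_t=O(1)$.*

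**Proof.** If $c_s,c_t\in Q$, then $\Lambda(c_s,c_t)\ge1/2$. So $W_t$ is at least half the number of forecasts in $Q$, which gives (a). For (b), partition $\mathbb R^m$ into cubes of diameter $1/(2L)$ and apply (a) to each. Only $O((r+1)^m)$ cubes come within distance $r/L$ of $x$, so the resulting series converges. ∎

In particular, for $L$-local $\Lambda$, every $x\in C$, and every $\delta>0$,
$$\sum_t\frac{\Lambda(x,c_t)}{W_t}=O(1),\qquad \sum_{t:\,\|c_t-x\|>\delta}\frac{\Lambda(x,c_t)}{W_t}=O\big(\exp(-L\delta/2)\big).\tag{2}$$

## 3 Forecasting in Dimension $k$

This section proves the upper bounds.

**Theorem 3.** *Let $1\le k\le d$ and $\varepsilon>\varepsilon_k$. There is a constant $\gamma$ such that, for every $L\ge2$:*

*(i) some deterministic procedure guarantees $K_T^\Lambda\le\varepsilon$ for all $T\ge\gamma L^k$ and all $L$-local $\Lambda$;*

*(ii) if $k\ge2$, some deterministic procedure guarantees $K_T^\Lambda\le\varepsilon$ for all $T\ge\gamma L^{k(k+1)}(\ln L)^2$ and all $L$-Lipschitz $\Lambda$.*

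We first find a $k$-dimensional set that has a fixed-point property with error $\varepsilon_k$. We use it to control finitely many weighted averages of the errors. We then approximate the smoothing functions by nonnegative combinations of these weights.

### 3.1 A Fixed Point

Take a face that attains $\varepsilon_k$, and let $k_i+1$ be its number of outcomes in $J_i$. Thus $\sum_ik_i=k$. Let $Y$ be the set of $c\in C$ such that, in each $J_i$, at most $k_i$ coordinates of $c$ exceed the smallest one. This is a finite union of polytopes of dimension $k$. For example, with three outcomes and $k=1$, it consists of the three segments from the center to the vertices.

**Lemma 4.** *For every continuous $f:C\to\mathbb R^m$ there is $c\in Y$ such that $f(c)\cdot(a-c)\le\varepsilon_k\|f(c)\|$ for all $a\in A$.*

**Proof.** Fix $\beta>0$. We define a continuous map $\Psi:\mathbb R^m\to Y$, one question at a time. A superscript $i$ denotes restriction to $J_i$.

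Given $y\in\mathbb R^m$, let $B_i$ consist of $k_i+1$ largest coordinates of $y^i$. Let $M$ and $M'$ be the largest and the smallest of these $k_i+1$ values. Put
$$p_j:=\frac1\beta\big[y_j-\max\{M',M-\beta\}\big]_+\quad(j\in J_i),\qquad P:=\sum_{j\in J_i}p_j,\qquad \Psi^i(y):=\frac{p+[1-P]_+\,u^i}{\max\{1,P\}}.$$
The map is continuous. At most $k_i$ of the $p_j$ are positive, so $\Psi(y)\in Y$. Note that $p_j>0$ implies $y_j\ge M-\beta$.

We claim that
$$M-y^i\cdot\Psi^i(y)\le\beta+y^i\cdot(u_B^i-u^i).\tag{3}$$
The last term is nonnegative, by the choice of $B_i$. If $M'\le M-\beta$, then $P\ge1$ and the left side is at most $\beta$. Otherwise $M\le\beta+y^i\cdot u^i_B$, and (3) follows from $y^i\cdot\Psi^i(y)\ge\min\{M-\beta,\ y^i\cdot u^i\}$.

Summing (3) over $i$ gives, for every $a\in A$,
$$y\cdot(a-\Psi(y))\le n\beta+y\cdot(u_B-u)\le n\beta+\varepsilon_k\|y\|.$$
By Brouwer's theorem $\Psi\circ f$ has a fixed point. It lies in $Y$ and satisfies the required inequality up to $n\beta$. Let $\beta\to0$ and use the compactness of $Y$. ∎

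### 3.2 Finitely Many Weights

**Proposition 5.** *Let $\Phi$ be a finite family of continuous functions $\phi:C\to[0,1]$ with $\sum_\phi\phi\le G$. There is a deterministic procedure, with all forecasts in $Y$, such that at every time $T$ the excesses*
$$E_\phi:=\Big[\ \Big\|\sum_{s\le T}\phi(c_s)e_s\Big\|-\varepsilon_k\sum_{s\le T}\phi(c_s)\Big]_+$$
*satisfy $\sum_\phi E_\phi^2=O(GT)$.*

**Proof.** Consider the closed convex cone $\mathcal K:=\{(x,r)\in\mathbb R^m\times\mathbb R_+:\|x\|\le\varepsilon_kr\}$. Let $X_\phi:=\sum_s\phi(c_s)(e_s,1)$, summed over the periods played so far.

Write $X_\phi$ minus its projection on $\mathcal K$ as $(y_\phi,-\lambda_\phi)$. This vector lies in the polar cone of $\mathcal K$, so $\lambda_\phi\ge\varepsilon_k\|y_\phi\|$. The next forecast is the point $c$ that Lemma 4 gives for $f:=\sum_\phi\phi\,y_\phi$. For every action $a$,
$$\sum_\phi\phi(c)\,(y_\phi,-\lambda_\phi)\cdot(a-c,1)\le\varepsilon_k\|f(c)\|-\varepsilon_k\sum_\phi\phi(c)\|y_\phi\|\le0.$$
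Compare each new $X_\phi$ with the old projection. By the inequality above, $\sum_\phi\operatorname{dist}(X_\phi,\mathcal K)^2$ increases by at most $\sum_\phi\phi(c)^2(\|a-c\|^2+1)=O(G)$. Finally, $E_\phi\le(1+\varepsilon_k)\operatorname{dist}(X_\phi,\mathcal K)$. ∎

Let $w:C\to[0,1]$, and let $\tilde w=\sum_\phi\omega_\phi\phi$ with all $\omega_\phi\ge0$. The triangle inequality gives
$$\Big\|\sum_sw(c_s)e_s\Big\|\le\varepsilon_k\sum_sw(c_s)+O\Big(\sum_s|w(c_s)-\tilde w(c_s)|\Big)+\sum_\phi\omega_\phi E_\phi.\tag{4}$$

### 3.3 Proof of Theorem 3

For $0<r\le1$, choose $O(r^{-k})$ points $y\in Y$ such that every point of $Y$ is within $r/2$ of one of them. Let $\Phi(r)$ consist of the functions
$$\phi_y(c):=\frac{[r-\|c-y\|]_+}{\max\{r/2,\ \sum_{y'}[r-\|c-y'\|]_+\}}.$$
Their sum is at most $1$ on $C$ and equals $1$ on $Y$. The *$r$-interpolation* of a function $w$ is $\sum_yw(y)\phi_y$. Fix $0<\eta\le1/4$, to be chosen small.

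*(i) Local smoothing.* Apply Proposition 5 to $\Phi(\eta/L)$. Given $t$, let $w:=\Lambda(\cdot,c_t)$ and let $\tilde w$ be its $(\eta/L)$-interpolation. The difference $|w(c_s)-\tilde w(c_s)|$ is at most $\eta$. By locality it is also at most $6\exp(-L\|c_s-c_t\|)$. It is therefore at most $\sqrt{6\eta}\,\exp(-L\|c_s-c_t\|/2)$.

Divide (4) by $TW_t$ and sum over $t$. Lemma 2(b), (2), and the Cauchy–Schwarz inequality yield
$$K_T^\Lambda\le\varepsilon_k+O(\sqrt\eta)+O\Big(\frac1T\sum_\phi E_\phi\Big)\le\varepsilon_k+O(\sqrt\eta)+O_\eta\Big(\sqrt{L^k/T}\Big).$$
Choose $\eta$ small and then $\gamma$ large.

*(ii) All smoothing functions.* Small values of $\Lambda$ now matter, and we approximate them on finer nets. Put $G:=\lceil\log_2(L^k/\eta)\rceil$ and $r_g:=\eta2^{-g}/L$. Apply Proposition 5 to the union of the families $\Phi(r_g)$, $0\le g<G$.

Given $t$, cut $w:=\Lambda(\cdot,c_t)$ into the layers
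$$w_g:=\min\{[w-2^{-g-1}]_+,\ 2^{-g-1}\},\qquad 0\le g<G.$$
They are $L$-Lipschitz and sum to $[w-2^{-G}]_+$. Let $\tilde w$ be the sum over $g$ of the $r_g$-interpolation of $w_g$.

At a point $c\in Y$ the interpolation error in layer $g$ is at most $\eta2^{-g}$, and it is zero unless $w(c)>2^{-g-2}$. Hence
$$|w-\tilde w|\le8\eta w+\eta L^{-k}\qquad\text{on }Y.$$
The coefficients in layer $g$ are at most $2^{-g}$. Since $k\ge2$ and $2^g\le L^k/\eta$,
$$\sum_\phi\omega_\phi^2=O\Big(\sum_{g<G}4^{-g}(2^gL/\eta)^k\Big)=O_\eta\big(GL^{k(k-1)}\big).$$
Thus (4) and the Cauchy–Schwarz inequality give
$$\|\bar e_t\|\le\varepsilon_k+O(\eta)+\frac{O(\eta TL^{-k})+O_\eta\big(G\sqrt{L^{k(k-1)}T}\big)}{W_t}.$$
The set $Y$ is covered by $O(L^k)$ sets of diameter $1/(2L)$, so $\sum_t1/W_t=O(L^k)$ by Lemma 2(a). Averaging over $t$,
$$K_T^\Lambda\le\varepsilon_k+O(\eta)+O_\eta\Big(\ln L\,\sqrt{L^{k(k+1)}/T}\Big).$$
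Again choose $\eta$ small and then $\gamma$ large. ∎

## 4 Moving the Junction

From now on $2\le k\le d$. For $y\in\mathbb R^m$, let $\alpha(y)\in A$ select in each $J_i$ the first outcome at which $y$ is smallest.

The A-player will apply $\alpha$ to a slightly displaced copy of the forecast. His strategy has three parameters: the number $N$ of stages, the number $p$ of periods in a stage, and a fixed displacement $z\in\mathbb R^m$. Put
$$\ell:=\ln N,\qquad\delta:=N^{-1/k}\ell^{-5k-10}.$$

**Proposition 6.** *There is a randomized strategy $\mathcal A(N,p,z)$ in the leaky game, of the form $a_t=\alpha(y_t)$, with the following property. Suppose that it is used for $T\le Np$ periods against any procedure, possibly randomized. With probability $1-o(1)$ as $N\to\infty$, uniformly in $T$, $p$, $z$, and the procedure, the periods can be divided into* good, lost, *and* close *ones so that:*

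*(A1) $\|y_t-(c_t-z)\|\le1/\ell$ for every $t$.*

*(A2) Every good $t$ has a unit vector $v_t$, from a finite set that depends only on $C$, such that*
$$v_t\cdot e_s\ge\varepsilon_{k-1}-\|z\|-2/\ell\qquad\text{for all good }s\text{ with }\|c_s-c_t\|\le\delta.$$

*(A3) At most $T/\sqrt\ell$ periods are lost.*

*(A4) Every ball of radius $\delta$ contains the forecasts of at most $p\,\ell^{k+5}$ close periods. If $p=1$, there are no close periods.*

*At the end of play the A-player knows the division and the vectors $v_t$.*

Property (A2) says that the errors of nearby good periods do not cancel, however far apart in time they are.

The idea is as follows. The junction travels along a random path, and each point has a *local time*: it is answered as if the junction stood where it was at that time. A point that the junction has never approached has local time $0$. A point on its track has a local time just after the junction's departure. In a thin collar between the two, the local time runs through the intermediate values. No point is then answered according to a moment at which the junction was on top of it.

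The difficulty is that a long history must fit into a thin collar. We therefore measure time by a clock that runs slowly while the junction is far away. For a path of the right roughness, the total reading of every point's clock is at most a power of $\ln N$.

### 4.1 The Distance to the Junction

For $x\in\mathbb R^m$ and $j\in J_i$, put $g_j(x):=x_j-\min_{j'\in J_i}x_{j'}$. At least $n$ of these $m$ numbers are zero. Let $D(x)$ be the $(n+k)$-th smallest of them. The *junction* is the set where $D=0$. The functions $g_j$ and $D$ are $2$-Lipschitz and positively homogeneous.

**Lemma 7.** *(a) There is a finite family of orthogonal projections $\Pi$ of rank $k$ such that $\min_\Pi\|\Pi x\|\le\sqrt k\,D(x)$ for all $x$.*

*(b) If $D(x)>0$, there is a unit vector $v(x)$, from a finite set that depends only on $C$, such that for all $c\in C$ and all $y$ with $\|y-x\|<D(x)/2$,*
$$v(x)\cdot(\alpha(y)-c)\ge\varepsilon_{k-1}-\|c-x\|.$$

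**Proof.** (a) For a $k$-dimensional face $B$, the vectors that are constant on each $B_i$ form a subspace of codimension $k$. Take the projections on the orthogonal complements of these subspaces.

Given $x$, choose $n+k$ outcomes with $g_j(x)\le D(x)$, including one with $g_j(x)=0$ from each $J_i$. Lower each chosen coordinate by $g_j(x)$. This moves $x$ by at most $\sqrt k\,D(x)$ into one of the subspaces.

(b) The set $B:=\{j:g_j(x)<D(x)\}$ is a face of dimension at most $k-1$. Put $v(x):=(u_B-u)/\|u_B-u\|$.

If $g_j(y)=0$, then $g_j(x)\le2\|y-x\|<D(x)$. So $\alpha(y)$ is a vertex of this face, and (1) gives $v(x)\cdot\alpha(y)=\|u_B-u\|\ge\varepsilon_{k-1}$.

Each $B_i$ consists of the lowest coordinates of $x$ in $J_i$. Hence $v(x)\cdot x\le0$, and so $v(x)\cdot c\le\|c-x\|$. ∎

### 4.2 The Path

Let $\xi_1,\dots,\xi_N$ be independent standard normal vectors in $\mathbb R^m$. Put $Z(0):=0$ and
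$$Z(q):=\sum_{l=1}^q(q-l+1)^{1/k-1/2}\,\xi_l\qquad(q=1,\dots,N),$$
and extend $Z$ to $[0,N]$ by linear interpolation. This is a discrete version of Lévy's fractional Brownian motion with index $1/k$ (see Mandelbrot and Van Ness 1968). For $k=2$ it is a random walk. Write
$$D_x(\theta):=D(x-Z(\theta)),\qquad h:=\ell^{-3}.$$
Call the path *regular* if
$$\|Z(\theta)-Z(\theta')\|\le\ell\,\min\{|\theta-\theta'|,\ |\theta-\theta'|^{1/k}\}\qquad\text{for all }\theta,\theta'\in[0,N],\tag{5}$$
$$\sum_{q=1}^N(1+D_x(q))^{-k}\le\ell^4\qquad\text{for all }x\in\mathbb R^m.\tag{6}$$

**Lemma 8.** *(a) The path is regular with probability $1-o(1)$ as $N\to\infty$.*

*(b) Uniformly in $x\in\mathbb R^m$ and in the integer $0\le q<N$,*
$$\mathbb P\big[\text{the path is regular, and }D_x(\theta)\le2h\text{ for some }\theta\in[q+1,N]\ \big|\ \xi_1,\dots,\xi_q\big]=O(1/\ell).$$

The proof consists of Gaussian estimates and is given in the Appendix.

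### 4.3 Local Time

For $x\in\mathbb R^m$ define a clock and a cutoff by
$$H_x(\theta):=\int_0^\theta\max\{D_x(\theta'),h\}^{-k}\,d\theta',\qquad \chi_x(\theta):=\min\big\{1,\ [2-D_x(\theta)/h]_+\big\}.$$
The clock is continuous and strictly increasing. The cutoff is $1$ when $D_x\le h$ and $0$ when $D_x\ge2h$.

The *local time* of $x$ at stage $q$ is the unique $\tau_q(x)\in[0,q]$ with
$$H_x(\tau_q(x))=\max_{0\le\theta\le q}\chi_x(\theta)H_x(\theta).$$
It depends only on $x$ and $\xi_1,\dots,\xi_q$. Write $\tau:=\tau_N$, and note that
$$\tau_q(x)=\tau(x)\qquad\text{if }D_x>2h\text{ throughout }[q,N].\tag{7}$$
Put $F(x):=x-Z(\tau(x))$.

**Lemma 9.** *Let $N$ be large enough and let the path be regular. If $D_x(N)\ge h$ and $\|x'-x\|\le\ell^{-5k-8}$, then*
$$\|F(x')-F(x)\|<D(F(x))/2.$$

**Proof.** Put $r:=D(F(x))=D_x(\tau(x))$.

*(i) We have $r\ge h$.* If $\tau(x)=N$, this is assumed. Otherwise every $\theta\in(\tau(x),N]$ satisfies $H_x(\theta)>H_x(\tau(x))\ge\chi_x(\theta)H_x(\theta)$. So $\chi_x(\theta)<1$, that is, $D_x(\theta)>h$. Let $\theta$ decrease to $\tau(x)$.

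*(ii) The two clocks almost agree.* For $\theta\in[q-1,q]$, (5) gives
$$1+D_x(q)\le1+2\ell+D_x(\theta)\le(4\ell/h)\max\{D_x(\theta),h\}.$$
By (6), therefore, $H_x(N)\le(4\ell/h)^k\ell^4=O(\ell^{4k+4})$.

Next, $|D_x-D_{x'}|\le2h\ell^{-5k-5}$. So the ratio of the two integrands is $1+O(\ell^{-5k-5})$, and $|\chi_x-\chi_{x'}|=O(\ell^{-5k-5})$. It follows that both $|H_x-H_{x'}|$ and $|\chi_xH_x-\chi_{x'}H_{x'}|$ are $O(\ell^{-k-1})$ throughout $[0,N]$. Hence
$$|H_x(\tau(x'))-H_x(\tau(x))|\le|H_x(\tau(x'))-H_{x'}(\tau(x'))|+|H_{x'}(\tau(x'))-H_x(\tau(x))|=O(\ell^{-k-1}).\tag{8}$$

*(iii) The path moves little between the two local times.* Within time $(r/(4\ell))^k$ of $\tau(x)$, the path moves by at most $r/4$, by (5). So $\max\{D_x,h\}\le3r/2$ there. Over a stretch of this length adjacent to $\tau(x)$, the clock $H_x$ thus advances by at least
$$(r/(4\ell))^k(3r/2)^{-k}=(6\ell)^{-k}.$$
For large $N$ this exceeds the bound (8). Hence $|\tau(x')-\tau(x)|\le(r/(4\ell))^k$, and
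$$\|F(x')-F(x)\|\le\|x'-x\|+r/4<h/4+r/4\le r/2.\qquad∎$$

### 4.4 Proof of Proposition 6

The A-player draws the path privately. Put $\sigma:=N^{-1/k}\ell^{-2}$, so that $\delta=\sigma\ell^{-5k-8}$. Period $t$ belongs to stage $q=\lceil t/p\rceil$. On seeing $c_t$ he computes
$$x_t:=\frac{c_t-z}\sigma,\qquad y_t:=c_t-z-\sigma Z(\tau_q(x_t)),$$
and plays $\alpha(y_t)$.

Call $t$ *good* if $D_{x_t}>2h$ throughout $[q,N]$. If $p=1$, all other periods are *lost*. If $p>1$, a period is *lost* when $D_{x_t}\le2h$ somewhere in $[q+1,N]$, and *close* when it is neither good nor lost.

We start with (A3). Condition on the C-player's randomization. A forecast in stage $q$ is then determined by $\xi_1,\dots,\xi_q$. If $p=1$, it is determined by $\xi_1,\dots,\xi_{q-1}$. In either case, Lemma 8(b) shows that the probability that the path is regular and $t$ is lost is $O(1/\ell)$. By Markov's inequality and Lemma 8(a), with probability $1-o(1)$ the path is regular and (A3) holds. The other three properties follow from regularity.

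Property (A1) holds because $\sigma\|Z(\theta)\|\le\sigma\ell N^{1/k}=1/\ell$.

For (A2), let $s$ and $t$ be good, with $\|c_s-c_t\|\le\delta$. By (7), $y_t=\sigma F(x_t)$ and $y_s=\sigma F(x_s)$. Lemma 9 gives $\|y_s-y_t\|<D(y_t)/2$. With $v_t:=v(y_t)$, Lemma 7(b) yields
$$v_t\cdot e_s\ge\varepsilon_{k-1}-\|c_s-y_t\|\ge\varepsilon_{k-1}-\delta-\|z\|-1/\ell,$$
and $\delta\le1/\ell$.

For (A4), let the ball have center $c$, and put $x:=(c-z)/\sigma$. Suppose that it contains the forecast of a close period $t$ of stage $q$. Then $\|x_t-x\|\le\ell^{-5k-8}$, and $D_{x_t}\le2h$ somewhere in $[q,q+1]$. So $1+D_x(q)\le3\ell$ by (5). By (6), this happens for at most $(3\ell)^k\ell^4\le\ell^{k+5}$ stages, each of which has at most $p$ periods. ∎

## 5 The Lower Bounds

Put $b:=k(5k+11)$ and $b':=k(b+6k+16)$. These powers are not optimized.

**Theorem 10.** *Let $2\le k\le d$ and $\varepsilon<\varepsilon_{k-1}$. For each $L$ and each horizon $T$ in the indicated range, the A-player has a strategy in the leaky game under which the following holds with probability $1-o(1)$ as $L\to\infty$. The convergence is uniform over $T$ and over all procedures, deterministic or randomized.*

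*(i) If $T\le L^k/(\ln L)^b$, then $K_T^\Lambda>\varepsilon$ for every $L$-local $\Lambda$.*

*(ii) If $T\le L^{k(k+1)}/(\ln L)^{b'}$, then $K_T^\Lambda>\varepsilon$ for some $L$-Lipschitz $\Lambda$, which may depend on the realized play.*

For (i), the A-player moves the junction in every period. For (ii), he plays in two phases. A short first phase leaves a fine pattern of errors. In the second phase he protects part of that pattern and moves the junction slowly. The forecaster can now catch the junction, but he collects too few periods in any one place to outweigh the pattern.

We will repeatedly use the following observation, which holds because the errors are bounded.

> (∗) Let $v$ be a unit vector and $\lambda\le\varepsilon_0$. If $v\cdot e_s\ge\lambda$ for all $s$ outside a set that carries a share $\beta$ of the weight in $\bar e_t$, then $\|\bar e_t\|\ge\lambda-O(\beta)$.

**Proof of (i).** Let $N:=\lfloor L^k/(\ln L)^b\rfloor$, with $\ell$ and $\delta$ as in Section 4. Then
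$$L\delta\ge(\ln L)^{b/k}\,\ell^{-5k-10}\to\infty.\tag{9}$$
Use $\mathcal A(N,1,0)$, and assume that (A1)–(A4) hold. All but $o(T)$ periods are good.

For a good $t$, let $\beta_t$ be the share of the weight in $\bar e_t$ that falls on periods $s$ that are lost or have $\|c_s-c_t\|>\delta$. By (A2) and (∗),
$$\|\bar e_t\|\ge\varepsilon_{k-1}-2/\ell-O(\beta_t).$$
Interchanging the sums over $s$ and $t$ and applying (2) gives
$$\sum_t\beta_t=O\big(T/\sqrt\ell\,\big)+O\big(T\exp(-L\delta/2)\big)=o(T).$$
So $K_T^\Lambda\ge\varepsilon_{k-1}-o(1)$ for all $L$-local $\Lambda$ simultaneously. ∎

**Proof of (ii).** Keep $N$, $\ell$, and $\delta$ from (i). If $T\le N$, use (i). Otherwise fix a small $\eta>0$. In what follows $o(1)$ refers to $L\to\infty$ with $\eta$ fixed.

*Step 1. The first phase.* In the first $N_1:=\lceil\eta T\rceil$ periods use $\mathcal A(N_1,1,0)$. Let $\ell_1$ and $\delta_1$ be its parameters, and assume that its properties (A1)–(A4) hold; otherwise the A-player continues arbitrarily.

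Put $\delta':=\min\{\delta_1,1/L\}$. The bound on $T$, together with $\ell_1=O(\ln L)$, gives
$$L\delta'=\Omega\big(L^{-k}(\ln L)^{b'/k-5k-10}\big)=\Omega\big((\ln L)^{k+6}/N\big).\tag{10}$$

Partition $C$ into finitely many sets of diameter at most $\eta$. By the pigeonhole principle, there is a set $S$ of at least $\kappa T$ good periods whose forecasts lie in one of these sets and whose vectors $v_t$ all equal the same $v$. Here $\kappa>0$ depends only on $C$ and $\eta$. Pick one period in $S$, and denote its $c_t,y_t,a_t$ by $c^*,y^*,a^*$.

*Step 2. The second phase.* In the remaining periods use $\mathcal A(N,p,z)$ with a new path, where
$$p:=\lceil T/N\rceil\le2T/N,\qquad z:=c^*-y^*+7\eta a^*.$$
Assume again that (A1)–(A4) hold. For large $L$ we have $\|z\|=O(\eta)$.

Let $s$ be a second-phase period with $\|c_s-c^*\|\le2\eta$. By (A1), $y_s$ is within $3\eta$ of $y^*-7\eta a^*$. In the latter vector, the outcome that $a^*=\alpha(y^*)$ selects in each question is lower than all the others by at least $7\eta$. Therefore
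$$a_s=a^*.\tag{11}$$

*Step 3. The smoothing function.* Put
$$w(c):=L\,\Big[\delta'-\min_{t\in S}\|c-c_t\|\Big]_+.$$
This function is $L$-Lipschitz, takes values in $[0,L\delta']\subseteq[0,1]$, and satisfies $\sum_sw(c_s)\ge\kappa TL\delta'$. For large $L$,
$$v\cdot e_s\ge\varepsilon_{k-1}-3\eta\quad\text{whenever }w(c_s)>0\text{ and }s\text{ is not a lost period of the first phase}.\tag{12}$$
For first-phase periods this is (A2). For second-phase periods, $w(c_s)>0$ implies $\|c_s-c^*\|\le\eta+\delta'\le2\eta$. So (12) follows from (11) and $v\cdot(a^*-c^*)\ge\varepsilon_{k-1}-2/\ell_1$.

Let $\Lambda_0(c',c):=[1-L\|c'-c\|]_+$ be the tent. Call $c$ *light* if
$$\sum_{s\le T}\Lambda_0(c_s,c)\le\eta\kappa TL\delta',$$
and *heavy* otherwise. Define
$$\Lambda(\cdot,c):=\begin{cases}\max\{\Lambda_0(\cdot,c),\,w\}&\text{if }c\text{ is light},\\ \Lambda_0(\cdot,c)&\text{if }c\text{ is heavy}.\end{cases}$$
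This is an $L$-Lipschitz smoothing function.

*Step 4. Light forecasts.* If $c_t$ is light, then $W_t\ge\kappa TL\delta'$. The periods not covered by (12) have total weight at most $\eta\kappa TL\delta'+L\delta'\cdot o(T)$, by lightness and (A3). Hence (∗) gives
$$\|\bar e_t\|\ge\varepsilon_{k-1}-O(\eta)-o(1).$$

*Step 5. Heavy forecasts.* If $c_t$ is heavy, all the weight in $\bar e_t$ falls on forecasts within $1/L$ of $c_t$. By (9), any two of these are within $\delta$ of each other.

Let $\beta_t$ be the share of the weight that does not fall on good second-phase periods. Then
$$\|\bar e_t\|\ge\varepsilon_{k-1}-O(\eta)-o(1)-O(\beta_t).$$
This is trivial if $\beta_t=1$. Otherwise take any good second-phase period of positive weight, and apply (A2) and (∗) with its vector.

It remains to bound the shares $\beta_t$. The first phase and the lost periods of the second phase together comprise $(\eta+o(1))T$ periods. By (2), applied to the tent, they contribute $(O(\eta)+o(1))T$ to the sum of the $\beta_t$ over heavy forecasts. By (A4), heaviness, and (10), the close periods contribute to each such $\beta_t$ at most
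$$\frac{p\,\ell^{k+5}}{\eta\kappa TL\delta'}\le\frac{2\ell^{k+5}}{\eta\kappa NL\delta'}=o(1).$$

Steps 4 and 5 give $K_T^\Lambda\ge\varepsilon_{k-1}-O(\eta)-o(1)$. The constant in $O(\eta)$ depends only on $C$, so a small enough $\eta$ completes the proof. ∎

**Proof of Theorem 1.** The upper bounds are Theorem 3. For the lower bounds, fix a deterministic procedure and a large $L$. At every horizon in the ranges of Theorem 10, that theorem provides a sequence of actions and a smoothing function of the relevant class whose score exceeds $\varepsilon$. ∎

**Remarks.** *(a) The cost of the leak.* Let $K_T:=(1/T)\sum_c\|\sum_{t:\,c_t=c}e_t\|$ be the regular calibration score. Grouping equal forecasts and applying (2) shows that $K_T^\Lambda=O(K_T)$ for all $L$-local $\Lambda$, uniformly in $L$. Without leaks, the procedure of Foster and Vohra (1998) therefore reaches any fixed target in expectation, in a time that does not depend on $L$. For local smoothing, the whole factor $L^k$ is the cost of the leak.

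*(b) Nash dynamics.* The smooth calibrated learning of Foster and Hart (2018) uses forecasts in a product of simplices, and asks for calibration against all $L$-Lipschitz smoothing functions. The proof of their Theorem 15 uses only the tent. For $d\ge2$ and a fixed target below $\varepsilon_{d-1}$, Theorem 1 shows that these two requirements take about $L^{d(d+1)}$ and $L^d$ periods, respectively. This concerns the forecasts; it is not a lower bound on the time needed to reach an equilibrium.

*(c) The first step.* Lemma 8(b) needs $k\ge2$, because a moving set of codimension one does not leave a thin track. We therefore do not determine the horizon for $\varepsilon_1<\varepsilon<\varepsilon_0$. In particular, Theorem 1 does not cover a single binary question.

*(d) Other limitations.* The set $C$ and the target $\varepsilon$ are fixed as $L$ grows. We do not treat the boundary values $\varepsilon=\varepsilon_k$, and we do not determine the logarithmic factors. The lower bounds apply to all procedures, including those with finite recall, but the procedures of Section 3 use the whole history.

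## Appendix: Proof of Lemma 8

Put $\nu:=1/k\le1/2$.

*(i) A density bound.* Let $q\ge0$ and $r\ge1$ be integers, and let $q+r\le\theta\le\min\{q+r+1,N\}$. Each of $\xi_{q+1},\dots,\xi_{q+r}$ has coefficient at least $(2r)^{\nu-1/2}$ in $Z(\theta)$. Given $\xi_1,\dots,\xi_q$, the vector $Z(\theta)$ is therefore an isotropic normal vector, with variance at least $r^{2/k}/2$ in each coordinate. For every orthogonal projection $\Pi$ of rank $k$, it follows that
$$\text{the conditional density of }\Pi Z(\theta)\text{ is at most }1/r.\tag{13}$$

*(ii) Proof of (5).* Each coordinate of $Z(q+r)-Z(q)$ is centered normal, with variance
$$\sum_{l=1}^rl^{2\nu-1}+\sum_{l=1}^q\big(l^{\nu-1/2}-(l+r)^{\nu-1/2}\big)^2\le2\sum_{l\le r}l^{2\nu-1}+r^2\sum_{l>r}l^{2\nu-3}=O(r^{2\nu}).$$
Hence $\|Z(q+r)-Z(q)\|>(\ell/3)r^\nu$ has probability at most $\exp(-\Omega(\ell^2))$. There are at most $N^2$ pairs $(q,r)$, so with probability $1-o(1)$ this happens for none of them.

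The interpolated path is then $(\ell/3)$-Lipschitz. For the Hölder bound, split an arbitrary interval into at most three parts: one with integer endpoints, and two that lie within unit intervals. This gives (5).

*(iii) Proof of (6).* By Lemma 7(a), it suffices to prove the following for each of finitely many projections $\Pi$, whose range we identify with $\mathbb R^k$: with probability $1-o(1)$,
$$U(y):=\sum_{q=1}^N\big(1+\|y-\Pi Z(q)\|\big)^{-k}=O(\ell^{7/2})\qquad\text{for all }y\in\mathbb R^k.$$

Fix $y$. By (13), the expectation of term $q+r$ given $\xi_1,\dots,\xi_q$ is at most
$$\frac1r\int_{\|x\|\le N}(1+\|x\|)^{-k}\,dx+N^{-k}=O(\ell/r).$$
So at every time the conditional expectation of the remaining sum is at most some constant $\mu=O(\ell^2)$.

We now argue as in Khas'minskii (1959). Cut the sum into consecutive runs, ending a run as soon as its total exceeds $2\mu$. By Markov's inequality, each run is completed with conditional probability at most $1/2$. Each run contributes at most $2\mu+1$. Thus, for every integer $R\ge1$,
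$$\mathbb P[\,U(y)>R(2\mu+1)\,]\le2^{-R}.$$
Take $R=\lceil\ell^{3/2}\rceil$, and apply a union bound over the $O(N^k)$ integer points of norm at most $2N$. Moving $y$ to a nearest integer point changes $U(y)$ by at most a constant factor, so this covers all $\|y\|\le N$.

For $\|y\|>N$ and large $N$, (5) gives $\|Z(q)\|\le\ell N^{1/k}\le N/2$. Hence $U(y)\le N(N/2)^{-k}\le1$. This proves part (a).

*(iv) Proof of part (b).* Divide each unit interval of $[q+1,N]$ into $\lceil\ell/h\rceil$ equal parts, and call the endpoints grid times. Suppose that the path is regular and $D_x(\theta)\le2h$ for some $\theta\in[q+1,N]$. By (5), some grid time $\theta'$ has $D_x(\theta')\le4h$. By Lemma 7(a),
$$\|\Pi x-\Pi Z(\theta')\|\le4\sqrt k\,h$$
for one of finitely many $\Pi$. By (13), this has conditional probability $O(h^k/r)$, where $r=\lfloor\theta'-q\rfloor$. Summing over the grid times, and using $k\ge2$, gives
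$$O\Big(\frac\ell h\sum_{r=1}^N\frac{h^k}r\Big)=O(h^{k-1}\ell^2)=O(1/\ell).\qquad∎$$
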